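\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\IIC}{\mathrm{IIC}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumptions}

\title{The Price of Nonlinearity in the\\ Interpolating Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical information criteria charge a model for every parameter, and so cannot account for large models that interpolate their data. The Interpolating Information Criterion (IIC) replaces this charge with three local quantities (regularization, sharpness and curvature), and has been proposed as a bound on test error. We determine how far such a bound can go for $n$ Gaussian samples and models that are linear in the input and polynomial of degree $k$ in $d$ parameters, a class containing the linear networks of depth $k$. Because of its curvature term, no increasing function of the IIC bounds the test error, even for $k=2$. With that term removed, the criterion underestimates the logarithm of the test error by a worst-case amount of order $\log(d/n)$ for $k=2$, and of order $(d/n)\log(k-1)$ for every $k\ge3$. The lower bounds come from explicit models, and are matched by a non-asymptotic generalization bound that holds at every nondegenerate stationary interpolator. Thus a penalty linear in the number of parameters can be avoided at degree two, and at no higher degree.
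\end{abstract}

\section{Introduction}

Models with far more parameters than samples can fit their training data exactly and still predict well. For linear regression, this is now understood through the norm of the interpolator and the spectrum of the features \cite{bartlett,koehler}, and parts of the theory extend to deep linear networks trained by gradient flow \cite{chatterji}. A natural hope is that similar quantities, computed at the trained weights, govern nonlinear models in general.

The \emph{Interpolating Information Criterion} (IIC) of Hodgkinson et al.\ \cite{iic} makes this hope precise. It is a Laplace approximation to the free energy, built from the regularizer, the log-determinant of the empirical neural tangent kernel (NTK), and the curvature of the regularizer along the zero-loss manifold. Unlike the AIC \cite{akaike}, it has no term that counts parameters. In \cite{pac}, the same authors state a PAC-Bayes bound on the test error in terms of the IIC for general smooth models, and this link has since been used to motivate criteria for $\ell^p$ interpolators \cite{hu}.

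There are reasons for caution. Sharpness depends on the parameterization \cite{dinh}, the flattest interpolator need not generalize \cite{wen}, and the marginal likelihood can misrank models \cite{lotfi}. Moreover, no generalization bound is uniformly tight in certain overparameterized settings \cite{gastpar}. These results do not tell us how large the error of the IIC can be, or what must be added to turn it into a valid bound.

We answer both questions, up to absolute constants, for polynomial parameterizations of linear predictors. Our main result is a family of examples in which the criterion is far too small, even after its curvature term is discarded. We then prove that no example is substantially worse. The necessary correction is logarithmic in the overparameterization ratio for quadratic models, and linear in it for cubic ones.

Our methods are closest to the quantitative Sard theory of Yomdin \cite{yomdin}, which bounds the size of the set of near-critical values of a polynomial map. Lerario, Rizzi and Tiberio \cite{lrt} obtain such bounds with exponential dependence on the number of variables, with an unspecified base. They also extend Kupka's cubic counterexample to Sard's theorem \cite{kupka}. The quantity $k-1$ appears in their examples, and they single out degree two as special, in line with the low complexity of systems of quadrics \cite{barvinok}. Two further difficulties arise here. In our examples, the near-critical point must be the \emph{minimum-norm} solution for typical data. In our upper bound, a statement about the volume of a set of labels must be replaced by one about the \emph{population risk}.

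\section{Polynomial Interpolators}

Let $(x_i,y_i)_{i=1}^n$ be iid copies of $(x,y)\in\R^p\times\R$, collected in $X\in\R^{n\times p}$ and $Y\in\R^n$. For a model $f(x,\theta)$ with $\theta\in\R^d$, write
\[
L(\theta)=\E(f(x,\theta)-y)^2,\qquad F(\theta)=(f(x_i,\theta))_{i=1}^n,\qquad \M=F^{-1}(Y).
\]
Throughout, the regularizer is $R(\theta)=\frac12\|\theta-\theta_0\|^2$ for a fixed point $\theta_0$, and the \emph{interpolator} $\theta^\star$ minimizes $R$ over $\M$.

\begin{definition}
A model has degree $k$ if $f(x,\theta)=x^\top\beta(\theta)$, where each coordinate of $\beta:\R^d\to\R^p$ is a polynomial of degree at most $k$.
\end{definition}

Fully connected, diagonal, convolutional and residual linear networks with $k$ layers all have degree $k$. Matrix sensing with two factors has degree two.

Let $J(\theta)=DF(\theta)DF(\theta)^\top$ be the empirical NTK. A point $\theta\in\M$ with $\det J(\theta)>0$ is \emph{stationary} if $\theta-\theta_0=DF(\theta)^\top\lambda$ for some $\lambda\in\R^n$. At such a point, the manifold Hessian $\nabla^2_\M R(\theta)$ is the restriction of the quadratic form $I_d-\sum_i\lambda_i\nabla^2F_i(\theta)$ to $\ker DF(\theta)$. The point is \emph{nondegenerate} if this form is nonsingular. Besides $R$, the bound of \cite{pac} involves three factors:
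\begin{itemize}[leftmargin=*]
\item \textbf{Sharpness:} $S(\theta)=\log\det J(\theta)$.
\item \textbf{Curvature:} $K=\log\det\nabla^2_\M R(\theta^\star)$.
\item \textbf{Dispersion:} $P=\frac2n\log\E\exp(nL(\theta_0)-\|F(\theta_0)-Y\|^2)$, which lies in $[0,2L(\theta_0)]$.
\end{itemize}
We separate the curvature from the rest of the criterion by writing
\[
I(\theta)=\log R(\theta)+\frac{S(\theta)}n-\log n,\qquad \IIC=I(\theta^\star)+\frac Kn .
\]

\section{Limits on Generalization Bounds}

For scalar labels, the bound stated in \cite[Theorem 1]{pac} for the cold posterior $\rho_\gamma$ is
\begin{equation}\label{eq:source}
2\E_{\theta\sim\rho_\gamma}L(\theta)\le 1+\log(2\pi)+\IIC+P+n^{-1}\log(\delta^{-2})+\mathcal O(n^{-2})+\mathcal O(\gamma).
\end{equation}
Multiplying $f$ and $y$ by $c>0$ multiplies $L$ by $c^2$ and adds $2\log c$ to the IIC. Letting $c\to0$ shows that \eqref{eq:source} cannot hold with remainders that are uniform over models.\footnote{The Kullback--Leibler step in \cite{pac} uses the partition function of the unnormalized likelihood, while the expansion taken from \cite{iic} concerns the normalized one. Their logarithms differ by $\frac n2\log(1/(\pi\gamma))$.} The form consistent with this scaling is
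\[
\log L(\theta^\star)\le\IIC+\text{correction},
\]
and our question is how large the correction must be. To exclude pathologies, our examples will satisfy the following conditions.

\begin{assumption}
We call a model \emph{regular} on a dataset if:
\begin{enumerate}[label=(R\arabic*),leftmargin=1.2cm,itemsep=0pt]
\item $\M$ is non-empty and $\inf_{\theta\in\R^d}\det J(\theta)>0$;
\item the interpolator $\theta^\star$ is unique and nondegenerate;
\item for each $\tau>0$, $F(\theta)$ has a bounded density under the prior proportional to $e^{-R(\theta)/\tau}$.
\end{enumerate}
\end{assumption}

For polynomial models, with $\theta_0$ translated to the origin, these imply conditions (A)--(F) of \cite{pac}. The remaining condition (G) asks that $R(\theta^\star)$ be bounded.

The curvature term already fails for a standard architecture. Centring the regularizer at a small random initialization barely breaks the symmetry among hidden units, and the IIC rewards the resulting flat direction without limit.

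\begin{proposition}\label{prop:curv}
Let $f(x,\theta)=x^\top(v+Wa)$ with $\theta=(v,W,a)$, a two-layer residual linear network of width at least two. Suppose $X$ has rank $n$ and $\|X^+Y\|>1$. The model is regular for almost every $\theta_0$. As $\theta_0\to0$ through such points, $\beta(\theta^\star)\to X^+Y$ and $I(\theta^\star)$ stays bounded, while $\IIC\to-\infty$.
\end{proposition}

One might hope to repair the criterion by discarding or truncating $K$. Our main result shows what this still costs. Set
\[
\Delta_2=\log\frac dn,\qquad \Delta_k=\frac{d}{16n}\log(k-1)\quad(k\ge3).
\]
The proposition and both theorems of this section are proved in Appendix \ref{app}.

\begin{theorem}[Lower Bound for Interpolators]\label{thm:lower}
There are absolute constants $C$ and $n_0$ with the following property. Let $k\ge2$, let $n\ge n_0$ be even, and let $d\ge10n$, $\eta>0$ and $\kappa\in\R$. There exist a model of degree $k$ with $d$ parameters, a point $\theta_0$, and a centred Gaussian law for $(x,y)$, such that the model is almost surely regular and, with probability at least $0.9$,
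\[
\inf_{\theta\in\M}L(\theta)\ge\eta,\qquad I(\theta^\star)\le\log\eta-\Delta_k+C,\qquad K\le\kappa,\qquad \frac1n\le R(\theta^\star)\le1.
\]
\end{theorem}

The risk is large on all of $\M$, so averaging over a posterior supported on $\M$ does not help. The examples for different $\eta$ are rescalings of one another, so $P\to0$ as $\eta\to0$, and dispersion cannot supply the correction either. The theorem also covers bounds of any monotone form.

\begin{corollary}\label{cor}
Fix $k,n,d$ as above, and let $\Psi:\R^2\to[0,\infty]$ be nondecreasing in each argument. Suppose that $L(\theta^\star)\le\Psi(I(\theta^\star),K)$ with probability at least $1/2$ whenever the data are centred Gaussian and the model has degree $k$ and is almost surely regular. Then
\[
\Psi(s,\kappa)\ge\exp(s+\Delta_k-C)\qquad\text{for all }s,\kappa\in\R.
\]
In particular, if $\Psi$ is a function of the IIC alone, then $\Psi\equiv\infty$.
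\end{corollary}

Indeed, take $\eta=e^{s+\Delta_k-C}$ in Theorem \ref{thm:lower} and note that the two events intersect. For the last claim, let $s\to\infty$ with $s+\kappa/n$ fixed.

The quadratic example is a diagonal linear network with strongly correlated features. The example for $k\ge3$ has three ingredients. First, one coordinate of $\beta$ records $\|\theta\|^2$ minus a penalty, so that minimizing the norm on $\M$ amounts to minimizing the penalty. Second, the penalty forces chains of complex weights to satisfy $z_j=z_{j-1}^{k-1}$. Third, auxiliary weights cancel the derivative of an output at every link of its chain except the last. This output ranges over a fixed interval, yet its gradient is exponentially small in the length of the chain.

Our second theorem shows that these examples have the worst possible order.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $k\ge2$, $d\ge n$ and $0<\delta<1$. For any model of degree $k$ and any centred Gaussian law of $(x,y)$, with probability at least $1-\delta$, every nondegenerate stationary point $\theta\ne\theta_0$ satisfies
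\[
\log L(\theta)\le I(\theta)+2\log\frac dn+\frac{2d}n\log(k-1)+8+\frac2n\log\frac{2d\,(4+|\log R(\theta)|)^2}{n\delta}.
\]
\end{theorem}

The bound is independent of the input dimension, the covariance, the noise level and the coefficients of $\beta$, and it involves no Laplace approximation. For fixed $\delta$ and $1/n\le R(\theta)\le1$, its last term is $\mathcal O(1+n^{-1}\log(d/n))$. Hence, once $n$ and $d/n$ exceed an absolute constant (with $n$ even), the smallest valid correction to $I$ is
\[
\Theta\Big(\log\frac dn+\frac dn\log(k-1)\Big),
\]
with implied constants independent of $k$.

\section{Discussion and Conclusions}

Regularization and sharpness do bound the test error of nonlinear models, at a price set by the degree. At degree two, $e^{I}$ understates the risk by at most a polynomial factor in $d/n$, and a factor of order $d/n$ does occur. From degree three onwards, the factor can be exponential in $d/n$. The correction then has the same order as the per-sample penalty $2d/n$ of the AIC, which the IIC was designed to avoid.

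The log-determinant is favoured in \cite{pac} because it reflects the whole spectrum of the NTK. Our examples exploit this property: the parameterization alone makes a constant fraction of the eigenvalues small, while the fitted predictor stays the same. The examples concern the local criterion, and do not rule out bounds based on the exact marginal likelihood, or bounds that penalize very negative $K$.

Several questions remain. At degree two, the best constant in front of $\log(d/n)$ lies between $1$ and $2+o(1)$. Our models for $k\ge3$ are built for the purpose, and standard deep architectures may admit a smaller correction; by Theorem \ref{thm:lower}, a proof would need more than their degree and regularity. Finally, Theorem \ref{thm:upper} uses Gaussianity in an essential way, and we do not know how far this can be relaxed.

\appendix
\section{Appendix}\label{app}

Below, $C$ denotes an absolute constant that may change between lines. We identify $\CC$ with $\R^2$, and degrees refer to real coordinates.

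\subsection{Perturbation and curvature}

We use the following standard fact. For a non-empty closed smooth submanifold of $\R^d$ and almost every $\theta_0$, the point nearest to $\theta_0$ is unique and is a nondegenerate critical point of the squared distance. Uniqueness holds wherever the (Lipschitz) distance function is differentiable, and nondegeneracy is \cite[Theorem 6.6]{milnor}.

For a polynomial map $H:\R^d\to\R^n$, let $\N(H,b)$ be the set of least-norm points of $H^{-1}(b)$. We say that this set satisfies $(*)$ if it is non-empty and each of its points lies on a smooth curve within the set, with nonzero velocity at that point.

\begin{lemma}\label{lem:pert}
Let $b$ be a regular value of $H$ such that $\N(H,b)$ satisfies $(*)$, and let $E\in\R^{n\times d}$ vanish on $\N(H,b)$. Let $\epsilon_j\to0$ and $c_j\to0$, and let $\theta_j$ minimize $\frac12\|\theta-c_j\|^2$ subject to $H(\theta)+\epsilon_jE\theta=b$. Then $(\theta_j)$ is bounded, its limit points lie in $\N(H,b)$, and the determinant of the manifold Hessian at $\theta_j$ tends to zero.
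\end{lemma}

\begin{proof}
Any $\theta^\circ\in\N(H,b)$ is feasible for every $j$, so $\|\theta_j-c_j\|\le\|\theta^\circ-c_j\|$. This gives the first two claims. Along a subsequence with $\theta_j\to\bar\theta$, the Jacobians converge to the full-rank matrix $DH(\bar\theta)$. Hence the tangent spaces and Lagrange multipliers converge, and so do the determinants. The manifold Hessian at the minimizer $\bar\theta$ is positive semidefinite. It vanishes on the velocity of the curve in $(*)$, so it is singular.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curv}]
The term $Xv$ makes $F$ surjective and gives $J\succeq XX^\top$, proving (R1). Under the prior, $Xv$ is a nondegenerate Gaussian independent of $XWa$, proving (R3). The fact above gives (R2) for almost every $\theta_0$.

For $\beta=v+Wa$,
\[
\tfrac12\|\theta\|^2\ge\tfrac12\|v\|^2+\|Wa\|\ge\tfrac12(\|v\|-1)^2+\|\beta\|-\tfrac12 .
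\]
When $\|\beta\|>1$, the value $\|\beta\|-\frac12$ is attained by $v=\beta/\|\beta\|$ and a rank-one $W$ with $\|W\|_F=\|a\|$. So every point of $\N(F,Y)$ has $\beta=X^+Y$ and $\|v\|=1$, and therefore $a\ne0$. Replacing $(W,a)$ by $(WO^\top,Oa)$ for rotations $O$ gives $(*)$. Lemma \ref{lem:pert} with $E=0$ shows that $\beta(\theta^\star)\to X^+Y$ and $K\to-\infty$. Finally, $I$ stays bounded because $\N(F,Y)$ is compact and excludes the origin.
\end{proof}

\subsection{The constructions}

For $\beta:\R^d\to\R^n$, write
\[
\Phi(\theta)=n^{-1}\|\theta\|^2\det\big(D\beta(\theta)D\beta(\theta)^\top\big)^{1/n}.
\]

\begin{lemma}\label{lem:quad}
Let $n$ be even and $N\ge3$. There is a quadratic map $\beta:\R^{nN}\to\R^n$ such that, whenever $0<\|b\|^2\le n/8$, the set $\N(\beta,b)$ satisfies $(*)$, and its points obey $\|b\|\le\|\theta\|^2\le n/2$ and $\Phi(\theta)\le2\pi/N$.
\end{lemma}

\begin{proof}
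Let $\omega=e^{2\pi i/N}$. Write $\theta=(u_l)_{l\le n/2}$ with $u_l\in\CC^N$, and define $\beta(\theta)\in\CC^{n/2}$ by
\[
\beta_l(\theta)=\sum_{j\bmod N}|u_{lj}|^2\omega^j .
\]
The norm is minimized separately in each block. Choose $j$ so that $b_l$ lies in the cone spanned by $\omega^j$ and $\omega^{j+1}$. Let $\nu$ be the real linear functional equal to $1$ at these two roots; it is less than $1$ at all the others. Then $\beta_l(\theta)=b_l$ implies $\|u_l\|^2\ge\nu(b_l)$, with equality exactly when $u_l$ is supported on $\{j,j+1\}$. Equality is attainable, so every minimizer has this form, and
\[
|b_l|\le\|u_l\|^2\le|b_l|/\cos(\pi/N)\le2|b_l|.
\]
Summing and applying Cauchy--Schwarz gives $\|b\|\le\|\theta\|^2\le n/2$.

The matrix $D\beta D\beta^\top$ is block diagonal, and its $l$th block has determinant
\[
16|u_{lj}|^2|u_{l,j+1}|^2\sin^2(2\pi/N)\le(4\pi\|u_l\|^2/N)^2 .
\]
The average of the $\|u_l\|^2$ is at most one, so the AM--GM inequality gives $\Phi\le2\pi/N$. The curve $s\mapsto e^{is}\theta$ gives $(*)$.
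\end{proof}

Now fix $k\ge3$ and $N\ge1$, and put $q=k-1$. For $w=(z_0,\dots,z_N,\xi_1,\dots,\xi_N)\in\CC^{2N+1}$, let $e_j(w)=|z_j|^2-1$, and consider the closed curve
\[
\Gamma=\{w:\ |z_0|=1,\ \ z_j=z_{j-1}^q\text{ and }\xi_j=z_0\bar z_j\text{ for }1\le j\le N\}.
\]
On $\Gamma$ we have $z_j=z_0^{q^j}$ and $\xi_j=z_0^{1-q^j}$. Define the holomorphic polynomial of degree $k$
\[
T(w)=z_0+\sum_{j=1}^Nq^{-j}\xi_j(z_j-z_{j-1}^q).
\]
On $\Gamma$, every $\partial T/\partial\xi_j$ vanishes. With the convention $\xi_0=1$, we also have on $\Gamma$
\[
\frac{\partial T}{\partial z_j}=q^{-j}(\xi_j-\xi_{j+1}z_j^{q-1})=0\quad(0\le j<N),\qquad \frac{\partial T}{\partial z_N}=q^{-N}\xi_N .
\]
Consequently,
\begin{equation}\label{eq:flat}
\re T=\re z_0\quad\text{and}\quad\|\nabla\re T\|=q^{-N}\qquad\text{on }\Gamma.
\end{equation}
To force the minimizer onto $\Gamma$, we need a penalty that vanishes only there. The obvious sum of squares has degree $2q$, which is too large. The next lemma removes all of the excess except one quartic term.

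\begin{lemma}\label{lem:pen}
For each $M>\sqrt{2N+1}$ there is a real polynomial $Q(w)$ such that $Q-e_0^2$ has degree at most $k$, and $Q\ge0$ on $\{\|w\|\le M\}$ with equality exactly on $\Gamma$.
\end{lemma}

\begin{proof}
Let $r_0=|e_0|$, and for $1\le j\le N$ let $r_j=|z_j-z_{j-1}^q|$ and $r_{N+j}=|\xi_j-z_0\bar z_j|$. Then $\Gamma$ is the common zero set of $r_0,\dots,r_{2N}$. Put
\[
A_j=r_j^2-\big[(1+e_{j-1})^q-1-qe_{j-1}\big],\qquad A_{N+j}=r_{N+j}^2-e_0e_j .
\]
The terms $|z_{j-1}|^{2q}$ and $|z_0|^2|z_j|^2$ cancel, so these polynomials have degrees at most $q+1$ and $3$ respectively. They vanish on $\Gamma$.

Work on the ball $\|w\|\le M$, and let $C'$ denote constants depending only on $(M,N,q)$. Comparing $|z_j|^2$ with $|z_{j-1}|^{2q}$ gives $|e_j|\le C'(r_j+|e_{j-1}|)$, and hence $|e_j|\le C'(r_0+\dots+r_j)$. The bracket in $A_j$ is divisible by $e_{j-1}^2$. It follows that
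\[
A_l\ge r_l^2-C'\sum_{i<l}r_i^2\qquad(1\le l\le2N).
\]
For $0<\mu<1$,
\[
Q:=e_0^2+\sum_{l=1}^{2N}\mu^lA_l\ \ge\ \Big(1-\frac{C'\mu}{1-\mu}\Big)\sum_{l=0}^{2N}\mu^lr_l^2 ,
\]
and the leading factor is positive when $\mu$ is small.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $n\ge8$ be even. There are maps $\beta^\alpha$ into $\R^n$, for $0<\alpha\le1$, of degree at most $k$ in at most $n(2N+2)$ variables, with the following property. For every $b$ with $\|b\|^2\le n/8$ and all sufficiently small $\alpha$ (depending on $b$), the set $\N(\beta^\alpha,b)$ satisfies $(*)$, and its points obey
\[
(N+1)n\le\|\theta\|^2\le(N+3)n,\qquad\Phi(\theta)\le Cq^{-N/4}.
\]
\end{lemma}

\begin{proof}
\emph{The map.} Take $Q$ from Lemma \ref{lem:pen} with $M^2=(N+3)n$, and let $h=n/2-1$. The parameter $\theta$ consists of $t\in\CC$, $t'\in\R$, and blocks $(w_l,u_l,v_l)\in\CC^{2N+1}\times\R\times\R$ for $1\le l\le h$. This makes $h(4N+4)+3\le n(2N+2)$ real variables. The $n$ coordinates of $\beta^\alpha$ are $g_0,g_0',\dots,g_h,g_h'$, where
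\begin{align*}
g_l&=u_l+e_0(w_l),\qquad g_l'=\re T(w_l)+v_l^3\qquad(1\le l\le h),\\
g_0&=\|\theta\|^2-(N+2)n-\sum_{l=1}^h\big[Q(w_l)-g_l^2+\alpha v_l^2\big],\qquad g_0'=t'.
\end{align*}
The degree is at most $k$, because $Q-g_l^2=(Q-e_0^2)-u_l^2-2u_le_0$.

\emph{The minimizers.} Label the coordinates of $b$ in the same way. Given the other constraints, $g_0=b_0$ is equivalent to
\begin{equation}\label{eq:norm}
\|\theta\|^2=\varrho+\sum_{l=1}^hQ(w_l)+\alpha\|v\|^2,\qquad\varrho=(N+2)n+b_0-\sum_{l=1}^hb_l^2 .
\end{equation}
Since $|b_0|\le\sqrt{n/8}\le n/8$, we have $|\varrho-(N+2)n|\le n/4$.

For $1\le l\le h$, let $c_l$ be the point of $[-1,1]$ nearest to $b_l'$, and let $v_l^\circ=(b_l'-c_l)^{1/3}$. Then $|v_l^\circ|\le|b_l'|$. Choose $w_l\in\Gamma$ with $\re z_0=c_l$, and set $u_l=b_l$, $v_l=v_l^\circ$ and $t'=b_0'$. These values satisfy every constraint except possibly \eqref{eq:norm}, and their total squared norm is at most
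\begin{equation}\label{eq:slack}
h(2N+1)+\|b\|^2<(N+1)n<\varrho .
\end{equation}
So $t$ can be chosen to satisfy \eqref{eq:norm}. This gives a feasible point of squared norm $\varrho+\alpha\|v^\circ\|^2<M^2$. Every least-norm point therefore lies in the ball where $Q\ge0$, and satisfies
\begin{equation}\label{eq:compare}
\varrho\le\|\theta\|^2<M^2,\qquad\sum_lQ(w_l)+\alpha\|v\|^2\le\alpha\|v^\circ\|^2 .
\end{equation}

Let $\bar\theta$ be any limit point of least-norm points as $\alpha\to0$. By \eqref{eq:compare}, it has $w_l\in\Gamma$ for all $l$, and $\|v\|\le\|v^\circ\|$. By \eqref{eq:flat}, $|\re T(w_l)|\le1$, so $g_l'=b_l'$ forces $|v_l|\ge|v_l^\circ|$. Hence $|v_l|=|v_l^\circ|$ for all $l$. Moreover $u_l=b_l$, $t'=b_0'$ and $\|\bar\theta\|^2=\varrho$, so $t\ne0$ by \eqref{eq:slack}.

\emph{The determinant.} Consider the Jacobian at $\bar\theta$ with $\alpha=0$. Points of $\Gamma$ are local minima of $Q$, so
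\[
\nabla g_0=2\bar\theta+2\sum_{l=1}^hb_l\nabla g_l .
\]
A row operation, which preserves the Gram determinant, replaces this row by $2\bar\theta$. For the other rows, \eqref{eq:flat} gives
\[
\|\nabla g_0'\|^2=1,\qquad\|\nabla g_l\|^2=5,\qquad\|\nabla g_l'\|^2=q^{-2N}+9v_l^4 .
\]
If $|b_l'|\le1$, the last quantity equals $q^{-2N}$. This happens for at least $h-n/8\ge n/4$ blocks. Otherwise it is at most $1+9|b_l'|^{4/3}\le\exp(4|b_l'|^2)$, and the product of these bounds is at most $e^{n/2}$. By Hadamard's inequality,
\[
\det(D\beta^0(\bar\theta)D\beta^0(\bar\theta)^\top)\le4\varrho\,(5e)^{n/2}q^{-Nn/2}.
\]
Since $q\ge2$, this yields $\Phi(\bar\theta)\le C(N+3)^2q^{-N/2}\le Cq^{-N/4}$.

By compactness and continuity in $(\alpha,\theta)$, for all small $\alpha$ every least-norm point has $t\ne0$ and satisfies this bound with $C$ doubled. Rotating $t$ gives $(*)$.
\end{proof}

\subsection{Proof of the lower bound}

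\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The data.} Let $p=n$, let $x$ be standard Gaussian, and let $y$ be an independent centred Gaussian with standard deviation $\sigma=1/60$. Almost surely $X$ is invertible. With $b=X^{-1}Y$, every model $x^\top\beta(\theta)$ has
\[
\M=\beta^{-1}(b),\qquad L=\sigma^2+\|b\|^2\text{ on }\M,\qquad\det J=\det(X)^2\det(D\beta D\beta^\top).
\]
The vector $(b/\sigma,-1)$ spans the kernel of a standard Gaussian $n\times(n+1)$ matrix, which is a uniformly random line. So $b$ has the law of $\sigma\zeta/\zeta_0$, where $(\zeta,\zeta_0)$ is standard Gaussian in $\R^{n+1}$. By the law of large numbers, the probability of
\[
\mathcal E=\{\|X\|_F^2\le2n^2,\ \ 10^{-5}n\le\|b\|^2\le n/8\}
\]
tends to $\mathbb P(8\sigma^2\le\zeta_0^2\le10^5\sigma^2)>0.96$. It is thus at least $0.95$ for $n\ge n_0$. On $\mathcal E$, the AM--GM inequality gives $|\det X|^{2/n}\le2n$, so
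\begin{equation}\label{eq:reduce}
I(\theta)\le\log\Big(\|\theta-\theta_0\|^2\det(D\beta(\theta)D\beta(\theta)^\top)^{1/n}\Big).
\end{equation}

\emph{The model.} For $k=2$, take $\beta$ from Lemma \ref{lem:quad} with $N=\lfloor d/n\rfloor-1\ge d/(2n)$. For $k\ge3$, take $\beta=\beta^\alpha$ from Lemma \ref{lem:cubic} with $N=\lfloor(d/n-3)/2\rfloor\ge d/(4n)$. By continuity of probability, we may fix $\alpha$ so that the conclusion of that lemma holds on $\mathcal E$ outside an event of probability $0.02$.

In both cases $\beta$ uses at most $d-n$ variables. Regard it as a map on $\R^d$; its least-norm points vanish in the unused coordinates. Since $b$ has a density, Sard's theorem shows that it is almost surely a regular value. So on an event $\mathcal E'\subset\mathcal E$ of probability at least $0.93$, $b$ is a regular value, $\N(\beta,b)$ satisfies $(*)$, and $\Phi\le Ce^{-\Delta_k}$ on $\N(\beta,b)$. On the same set, $\|\theta\|^2$ lies in a deterministic interval $[m_1,m_2]$ with $m_2/m_1\le C\sqrt n$.

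\emph{Regularity.} Let $E$ be the projection onto $n$ unused coordinates, and consider $\theta\mapsto\beta(\theta)+\epsilon_jE\theta$ with $\epsilon_j=1/j$. This map is surjective, and the Gram matrix of its Jacobian is $D\beta D\beta^\top+\epsilon_j^2I_n$. This gives (R1). The independent Gaussian summand $\epsilon_jE\theta$ gives (R3). By the fact on nearest points and Fubini's theorem, there are deterministic centres $c_j\to0$ such that (R2) holds almost surely for the $j$th model with $\theta_0=c_j$.

Apply Lemma \ref{lem:pert} at each outcome in $\mathcal E'$, and use \eqref{eq:reduce}. For all sufficiently large $j$, depending on the outcome,
\[
I(\theta^\star)\le\log n-\Delta_k+C,\qquad K\le\kappa,\qquad m_1/4\le R(\theta^\star)\le m_2 .
\]
Fix $j$ so large that these hold on a subevent of $\mathcal E'$ of probability at least $0.9$.

\emph{Scaling.} Multiply the model and the labels by $(10^5\eta/n)^{1/2}$. Then $L\ge\eta$ on $\M$ and $I(\theta^\star)\le\log\eta-\Delta_k+C$, while $K$ and $R$ are unchanged. Finally, replace $f(x,\theta)$ by $f(x,\sqrt{m_2}\,\theta)$ and $\theta_0$ by $\theta_0/\sqrt{m_2}$. This divides $R(\theta^\star)$ by $m_2$, multiplies $J$ by $m_2$, and leaves $I$ and $K$ unchanged. Now $m_1/(4m_2)\le R(\theta^\star)\le1$, and the left side is at least $1/n$ for $n\ge n_0$.
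\end{proof}

\subsection{Proof of the upper bound}

We mix one test point into the training set along an $n$-parameter family of rotations. A stationary point with large risk and small sharpness must move quickly along this family. However, the stationary points sweep out part of an algebraic variety, whose volume in a ball is limited by its degree. Measuring volume by random slices is the Crofton principle (see \cite{ek}), and the degree count is of the kind used for Lagrange systems in \cite{nie}.

We need the multihomogeneous B\'ezout theorem \cite[\S8.4]{sw}. Consider $N_1+N_2$ polynomial equations on $\CC^{N_1}\times\CC^{N_2}$, the $i$th having degrees at most $(a_i,b_i)$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $U^{N_1}V^{N_2}$ in $\prod_i(a_iU+b_iV)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Translate so that $\theta_0=0$. Let $Z=[X\ Y]$ and $\psi(\theta)=(\beta(\theta),-1)$, so that $F(\theta)-Y=Z\psi(\theta)$. Write $J_Z$ for the NTK and $\mathcal C(Z)$ for the set of nondegenerate stationary points. These points correspond bijectively to the nonsingular solutions $(\theta,\lambda)$ of the Lagrange equations
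\[
Z\psi(\theta)=0,\qquad\theta=(ZD\psi(\theta))^\top\lambda .
\]
The set $\mathcal C(Z)$ is finite, and is unchanged when $Z$ is multiplied on the left by an invertible matrix. For $B>0$, let $\mathcal C_B(Z)$ be its intersection with $\{\|\theta\|\le B\}$, and put
\[
W_B=\sum_{\theta\in\mathcal C_B(Z)}\frac{L(\theta)^{n/2}}{\det J_Z(\theta)^{1/2}},\qquad\mathcal D=2\binom{d+1}{n+1}(k-1)^{d-n}.
\]
We claim that
\begin{equation}\label{eq:moment}
\E W_B\le\mathcal D\,(4e^2B^2/n)^{n/2}.
\end{equation}

\emph{Step 1: mixing in a test point.} Let $z$ be an independent copy of $(x,y)$, and set
\[
\Omega(Z,z)=\sum_{\theta\in\mathcal C_B(Z)}\frac{|z^\top\psi(\theta)|^n}{\det J_Z(\theta)^{1/2}} .
\]
Since $z^\top\psi(\theta)$ is centred Gaussian with variance $L(\theta)$, we have $\E\Omega=2^{n/2}\pi^{-1/2}\Gamma(\frac{n+1}2)\,\E W_B$, where $\Gamma$ now denotes the gamma function. For $s\in\R^n$, let $\langle s\rangle=(1+\|s\|^2)^{1/2}$ and
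\[
Z_s=(I_n+ss^\top)^{-1/2}(Z+sz^\top),\qquad z_s=(z-Z^\top s)/\langle s\rangle .
\]
This is an orthogonal transformation of $n+1$ iid centred Gaussian rows, so $(Z_s,z_s)$ has the law of $(Z,z)$. Because $\int_{\R^n}\langle s\rangle^{-n-1}\dd s=\pi^{(n+1)/2}/\Gamma(\frac{n+1}2)$, Tonelli's theorem gives
\begin{equation}\label{eq:mix}
(2\pi)^{n/2}\,\E W_B=\E\int_{\R^n}\Omega(Z_s,z_s)\,\langle s\rangle^{-n-1}\dd s .
\end{equation}
We bound the inner integral for each fixed $(Z,z)$.

\emph{Step 2: the integral is at most a volume.} Write $a(\theta)=Z\psi(\theta)\in\R^n$ and $a_0(\theta)=z^\top\psi(\theta)\in\R$. Consider
\begin{equation}\label{eq:lagrange}
a(\theta)+s\,a_0(\theta)=0,\qquad\theta=\big(Da(\theta)+s\,Da_0(\theta)\big)^\top\lambda .
\end{equation}
Let $\mathcal V$ be the set of real solutions $(s,\theta,\lambda)$ with $\|\theta\|\le B$ and $a_0(\theta)\ne0$ at which the Jacobian in $(\theta,\lambda)$ is invertible. By the implicit function theorem, $\mathcal V$ is a countable disjoint union of Borel subsets of smooth graphs $s\mapsto(\theta(s),\lambda(s))$. We write $\int_{\mathcal V}\dd s$ for the sum of the integrals over these pieces, and $A=\partial\theta/\partial s\in\R^{d\times n}$.

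Differentiating the first equation of \eqref{eq:lagrange} gives $(Da+sDa_0)A=-a_0I_n$. The rows of $Da+sDa_0$ have Gram determinant $\langle s\rangle^2\det J_{Z_s}$. By the Cauchy--Binet formula and Cauchy--Schwarz,
\[
|a_0|^n\le\langle s\rangle\,(\det J_{Z_s})^{1/2}\det(A^\top A)^{1/2}.
\]
At any solution of \eqref{eq:lagrange}, $z_s^\top\psi=(a_0-s^\top a)/\langle s\rangle=\langle s\rangle a_0$. In particular, points with $a_0=0$ contribute nothing to $\Omega$. Therefore
\begin{equation}\label{eq:volume}
\int_{\R^n}\Omega(Z_s,z_s)\,\langle s\rangle^{-n-1}\dd s\le\int_{\mathcal V}\det(A^\top A)^{1/2}\dd s .
\end{equation}

\emph{Step 3: counting points in a slice.} Fix $G\in\R^{n\times d}$ and $w\in\R^n$. We show that at most $\mathcal D$ points of $\mathcal V$ satisfy $G\theta=w$ and $\det(GA)\ne0$.

Such a point is a nonsingular solution of \eqref{eq:lagrange} together with $G\theta=w$, since the relevant Schur complement is $GA$. It is therefore isolated among the complex solutions. On $\{a_0\ne0\}$, the substitution $\mu=s^\top\lambda$ is a homeomorphism, with inverse $s=-a/a_0$, onto the complex solutions of
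\[
\theta=Da(\theta)^\top\lambda+\mu\nabla a_0(\theta),\qquad\lambda^\top a(\theta)+\mu a_0(\theta)=0,\qquad G\theta=w .
\]
In the groups $\theta\in\CC^d$ and $(\lambda,\mu)\in\CC^{n+1}$, these three sets of equations have degrees at most $(k-1,1)$, $(k,1)$ and $(1,0)$. The coefficient of $U^dV^{n+1}$ in $((k-1)U+V)^d(kU+V)U^n$ is
\[
\binom dn(k-1)^{d-n}+k\binom d{n+1}(k-1)^{d-n-1}.
\]
This is at most $\mathcal D$, because $k\le2(k-1)$.

\emph{Step 4: bounding the volume.} Let $\varphi$ be the density of a centred Gaussian on $\R^n$ with covariance $B^2I_n$. By the area formula and Step 3, for every $G$,
\begin{equation}\label{eq:area}
\int_{\mathcal V}|\det(GA)|\,\varphi(G\theta)\,\dd s\le\mathcal D\int_{\R^n}\varphi(w)\,\dd w=\mathcal D .
\end{equation}
Now let $G$ have iid standard Gaussian entries. At a fixed point of $\mathcal V$,
\[
\E_G\log\varphi(G\theta)\ge-\tfrac n2\log(2\pi eB^2).
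\]
The ratio $\det(GA)^2/\det(A^\top A)$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$. By concavity, $\E\log\chi_j^2\ge\log j+\E\log\chi_1^2\ge\log(j/4)$. So the logarithm of this ratio has mean at least $n\log(n/(4e))$. Jensen's inequality gives
\[
\E_G\big[|\det(GA)|\,\varphi(G\theta)\big]\ge\det(A^\top A)^{1/2}\Big(\frac n{8\pi e^2B^2}\Big)^{n/2}.
\]
Averaging \eqref{eq:area} over $G$ bounds the right side of \eqref{eq:volume} by $\mathcal D(8\pi e^2B^2/n)^{n/2}$. With \eqref{eq:mix}, this proves \eqref{eq:moment}.

\emph{Step 5: conclusion.} For $j\in\mathbb Z$, let $B_j^2=2e^j$ and $\delta_j=\delta/(|j|+3)^2$, so that $\sum_j\delta_j\le\delta$. By Markov's inequality, with probability at least $1-\delta$,
\[
W_{B_j}\le\delta_j^{-1}\mathcal D\,(8e^{j+2}/n)^{n/2}\qquad\text{for all }j .
\]
For nonzero $\theta\in\mathcal C(Z)$, take $j=\lceil\log R(\theta)\rceil$ and keep only the term of $W_{B_j}$ indexed by $\theta$. This gives
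\[
\log L(\theta)\le I(\theta)+3+\log8+\frac2n\log\mathcal D+\frac2n\log\frac{(4+|\log R(\theta)|)^2}\delta .
\]
The theorem follows from $\mathcal D\le(2d/n)(ed/n)^n(k-1)^d$ and $5+\log8<8$.
\end{proof}

\end{document}
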